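\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage{cite}

\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\mon}{mon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sG}{\mathsf{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\huge The Price of Short Anticipation in\\ Visual Attention for Robot Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Anticipatory visual attention chooses $\kappa$ features per frame for a visual-inertial estimator by looking $T$ frames ahead. Existing guarantees concern one such choice. This paper determines how the worst-case Mean Squared Error (MSE) of an entire mission depends on $T$, relative to the best schedule computed with full knowledge of the future. We use the linearized bearing model with contiguous tracks of at most $L$ frames, and assume that the range and angular rate of each feature vary by a bounded factor along its track. For $T\ge3$ and $\kappa$ above a large constant times $\log L$, we give a deterministic policy within a factor $\mathcal{O}((L/T)^4+\log L)$ of the optimum, and a randomized policy whose factor is $1+(L/T)^3$ up to logarithms. The bounds hold for every mission length and every inertial prior. Both exponents are optimal when candidate features are plentiful, already for straight flight with a standard inertial model. In contrast, the usual rule of filling the budget and keeping each feature until it is lost can cost a factor of order $\kappa L^3$, however far it looks ahead. For isotropic 3-D point measurements, the optimal exponents are $2$ and $1$, with no assumption on the motion.
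\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obots} that navigate with a camera and an Inertial Measurement Unit (IMU) often see more features than their estimator can process. Anticipatory visual attention~\cite{carlone,vafaee} predicts the motion over the next $T$ frames and keeps the $\kappa$ features that promise the smallest error over that horizon. The selection is repeated at every frame, and its success is judged by the error of the whole trajectory.

The theory, however, covers a single selection. Carlone and Karaman~\cite{carlone} analyze greedy selection for the log-determinant and the smallest eigenvalue. Mousavi and Motee~\cite{mousavi} sample features so as to approximate the information matrix of one horizon. Rounding algorithms for experimental design~\cite{nst,lauzhou} and sparsifiers for sums of positive semidefinite matrices~\cite{basu} likewise receive all candidates at once.

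The closest work is that of Vafaee, Behzad, Siami, Carlone, and Jadbabaie~\cite{vafaee}, who propose four selectors for the non-submodular MSE objective. Their single-frame experiments show the error falling as $T$ grows, and leveling off once $T$ exceeds the time for which features stay visible. Two questions remain. Can a selector with a finite horizon stay within a bounded factor of the best schedule over an arbitrarily long mission? How much accuracy does a longer horizon buy? Solving the single selection exactly would answer neither. Drift also arises when one set of features hands over to the next, and a single selection does not see these handovers.

Lookahead has been studied for online convex optimization with switching costs~\cite{lin} and for submodular maximization with limited recourse~\cite{balkanski,aggarwal}. There, the objective at each time depends on the current decision or its most recent change. Here, one poor handover degrades all later estimates. The mechanism is the familiar scale drift of monocular vision~\cite{strasdat}, which an IMU does not remove in unexcited motion~\cite{wu}. To our knowledge, no competitive guarantee was known for visual attention over a whole mission.

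{\it Our contributions}: Let tracks last at most $L$ frames. For steady scenes (Definition~\ref{def:steady}), in this work,
\begin{itemize}
\item[-] we give a deterministic policy whose MSE is within a factor $\mathcal{O}((L/T)^4+\log L)$ of the clairvoyant optimum, provided $T\ge3$ and $\kappa\ge1008\log_2(2L)$. The factor is independent of the mission length, the number of features, and the IMU (Theorem~\ref{thm:det}).

\item[-] under the same conditions, we lower the exponent from $4$ to $3$ by randomization. This costs logarithmic factors in the number of features and in the resolution of the coordinates (Theorem~\ref{thm:rand}).

\item[-] we prove that neither exponent can be improved. The cubic lower bound uses $4\kappa+2$ candidates per frame, and the quartic one uses $\mathcal{O}(\kappa L)$ (Theorem~\ref{thm:lower}).

\item[-] we show that the carry-over rule used in~\cite{vafaee} can lose a factor of order $\kappa L^3$, for every horizon and every way of ranking new features (Theorem~\ref{thm:lower}).

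\item[-] we show that the exponents drop to $2$ and $1$ for sensors that measure 3-D points with isotropic noise, and that steadiness is then unnecessary (Corollary~\ref{cor:depth}).
\end{itemize}

Thus the worst-case loss of the best policy falls with the cube of the horizon until the horizon reaches the track length. After that, at most a factor $\mathcal{O}(\log L)$ remains to be gained.

The upper bounds rest on the fact that each feature has a signature of constant dimension, computable from two frames, which determines its information over every later interval up to a constant factor. We combine this with known tools: barycentric spanners~\cite{ak}, repeated peeling of spanners~\cite{koutis}, proportional volume sampling~\cite{nst}, and the chaining arguments used for Poincar\'e inequalities. Holding a random choice until it fails follows the marking algorithm for paging~\cite{fiat}, and using entropy to withstand deletions follows work on decremental matching~\cite{chen}. Several proofs are deferred to Appendix~\ref{sec:proofs}.

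\section{Preliminaries and Problem Definition}

\subsection{Notations}
Frames are numbered $0,\dots,M-1$. An interval is a set of consecutive frames, and $[a,b)=\{a,\dots,b-1\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\preceq$ the semidefinite order. For scalars or symmetric matrices, $A\lesssim B$ means $A\preceq CB$ for a constant $C$ that depends only on the parameter $\Gamma$ of Definition~\ref{def:steady}. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

\subsection{IMU Model}
The vector $x$ stacks the state errors of all frames. It includes the camera position errors $\xi_t\in\mathbb{R}^3$ and, optionally, attitude errors $\theta_t\in\mathbb{R}^3$. If the attitude is treated as known, as in~\cite{carlone,vafaee}, we set $\theta_t=0$. All nonvisual information is collected in a positive definite matrix $\Omega_\emptyset$. Our upper bounds hold for every such matrix.

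Our lower bounds use the inertial model of~\cite{carlone,vafaee}, with constant attitude and unit frame period. The state $x_t=(\xi_t,v_t,b_t)$ then consists of position, velocity, and accelerometer bias, and
\begin{align}
x^\top\Omega_\emptyset x&=x_0^\top\Pi_0x_0+\sum_t\varepsilon_t^\top\Pi\,\varepsilon_t,\label{eq:imu}\\
\varepsilon_t&=\begin{bmatrix}\xi_{t+1}-\xi_t-v_t+b_t/2\\ v_{t+1}-v_t+b_t\\ b_{t+1}-b_t\end{bmatrix}.\nonumber
\end{align}
Here $\Pi_0$ and $\Pi$ are fixed positive definite matrices. We write $\beta=\lambda_{\max}(\Pi)$.

\subsection{Vision Model}
A \emph{scene} consists of nominal camera centers $c_t$ and landmarks $p_l$. Feature $l$ is visible on an arbitrary interval $I_l$, its \emph{track}, of at most $L$ frames. The set $\sU_t$ of features visible at frame $t$ has at most $N$ elements. We take $L,N\ge2$.

Let $d_{lt}=p_l-c_t$, $r_{lt}=\|d_{lt}\|$, and $u_{lt}=d_{lt}/r_{lt}$. For a landmark error $q\in\mathbb{R}^3$, the linearized bearing residual is
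\begin{equation}\label{eq:residual}
e_{lt}(x,q)=r_{lt}^{-\nu}\,d_{lt}\times(q-\xi_t+d_{lt}\times\theta_t).
\end{equation}
The model of~\cite{carlone,vafaee} has $\nu=1$ and $\theta_t=0$, while $\nu=2$ corresponds to constant angular noise. The upper bounds allow either value. Tracking $l$ over an interval $J\subseteq I_l$ and marginalizing the landmark gives the information matrix $\Delta_l(J)$ defined by
\begin{equation}\label{eq:delta}
x^\top\Delta_l(J)\,x=\min_q\sum_{t\in J}\|e_{lt}(x,q)\|^2 .
\end{equation}
It vanishes when $|J|=1$.

\begin{definition}[Steady scene]\label{def:steady}
A scene is $\Gamma$-\emph{steady} if each feature has constants $r_l,\omega_l>0$ such that, for all $s,t\in I_l$,
\begin{gather*}
r_l\le r_{lt}\le\Gamma r_l,\\
\omega_l|t-s|\le\|u_{ls}\times u_{lt}\|\le\Gamma\omega_l|t-s|.
\end{gather*}
\end{definition}

The constants may differ arbitrarily between features, so no minimum parallax or angular separation is assumed. Bearings are taken in the world frame, so the camera may rotate freely. On a straight path, a landmark at distance $\zeta>0$ from the line satisfies
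\begin{equation}\label{eq:straight}
\|u_{ls}\times u_{lt}\|=\zeta\,\|c_t-c_s\|/(r_{ls}r_{lt}).
\end{equation}
It is therefore steady if forward speed and range vary by bounded factors along its track. The definition allows curved paths, but it excludes hovering.

\subsection{Whole-mission Optimization}
A \emph{schedule} $\sS$ consists of sets $\sS_t\subseteq\sU_t$ with $|\sS_t|\le\kappa$. A \emph{segment} of $\sS$ is a pair $(l,J)$, where $J$ is a maximal interval on which $l$ is selected. There is no loop closure, so a feature that is released and selected again counts as a new landmark. The information of the mission is
\[
\Omega(\sS)=\Omega_\emptyset+V(\sS),\qquad V(\sS)=\sum_{\text{segments }(l,J)}\Delta_l(J).
\]
The clairvoyant optimum is $\mathrm{OPT}=\min_{\sS}\tr\Omega(\sS)^{-1}$.

\begin{definition}[Policy]
A \emph{policy with horizon $T$} knows $\kappa$, $L$, and $N$. It chooses $\sS_t$ from the centers $c_0,\dots,c_{t+T}$ and from the data $p_l$ and $I_l\cap[0,t+T]$ of the features seen so far. Its \emph{ratio} on a scene is $\E[\tr\Omega(\sS)^{-1}]/\mathrm{OPT}$. The scene is fixed before the policy makes any random choices.
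\end{definition}

The lower bounds hold even if the policy also knows $M$, $\Omega_\emptyset$, and the features that will appear in the next $T$ frames.

\section{Approximation Methods}
We first show how a few features can stand in for any other, and what a handover costs. We then build the two policies on a common framework. Throughout this section, the scene is $\Gamma$-steady and
\begin{equation}\label{eq:standing}
T\ge3,\qquad \kappa\ge1008\log_2(2L).
\end{equation}

\subsection{Signatures and Handovers}

\begin{lemma}[Triangulation]\label{lem:tri}
For an interval $J\subseteq I_l$ with $|J|\ge2$, any $s\in J$, and any $q\in\mathbb{R}^3$,
\[
\sum_{t\in J}\|u_{lt}\times q\|^2\asymp|J|\,\|u_{ls}\times q\|^2+\omega_l^2|J|^3\|q\|^2 .
\]
\end{lemma}

\begin{proof}
Take $\|q\|=1$ and $n=|J|$. For unit vectors, $\|a\times b\|$ is the spectral norm of $aa^\top-bb^\top$, so it obeys the triangle inequality. This gives the upper bound.

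Let $A$ be the mean of $\|u_{lt}\times q\|^2$ over $J$. Square the inequality $\|u_{lt}\times q\|+\|u_{lt'}\times q\|\ge\omega_l|t-t'|$ and average over $t,t'\in J$. This yields $4A\ge\omega_l^2(n^2-1)/6\ge\omega_l^2n^2/8$. Hence also $\|u_{ls}\times q\|^2\le2A+2\Gamma^2\omega_l^2n^2\lesssim A$.
\end{proof}

Information about depth thus grows with the cube of the tracking time. This is the source of our exponents.

Let $\mon(d)\in\mathbb{R}^{56}$ list the monomials of degree at most $5$ in $d\in\mathbb{R}^3$. Fix a frame $a$. For a feature visible at frames $a$ and $a+1$, define its \emph{signature}
\begin{equation}\label{eq:signature}
\phi_l=\frac{\mon(d_{la})}{r_{la}^{\nu+3}\,\|u_{la}\times u_{l,a+1}\|}.
\end{equation}

\begin{lemma}[Substitution]\label{lem:sig}
Suppose $\phi_l=\sum_{i\in\sB}\alpha_i\phi_i$. On every interval $J$ on which $l$ and all of $\sB$ are visible,
\[
\Delta_l(J)\lesssim\|\alpha\|^2\sum_{i\in\sB}\Delta_i(J).
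\]
\end{lemma}

\begin{proof}
Fix $x$ and $J$ with $|J|\ge2$. For $i\in\sB\cup\{l\}$, let $G_i$ stack the cross-product matrices of $d_{it}$ over $t\in J$. Let $y_i$ stack the vectors $d_{it}\times(\xi_t-d_{it}\times\theta_t)$. Then
\begin{align*}
x^\top\Delta_i(J)x&\asymp r_i^{-2\nu}\min_q\|G_iq-y_i\|^2\\
&=r_i^{-2\nu}\,\frac{\det\big([G_i\ y_i]^\top[G_i\ y_i]\big)}{\det(G_i^\top G_i)}.
\end{align*}
Steadiness gives $\omega_i|J|\le2$, so Lemma~\ref{lem:tri} gives $\det(G_i^\top G_i)\asymp r_i^6\omega_i^2|J|^5$.

By the Cauchy--Binet formula, the numerator is the sum of the squared $4\times4$ minors of $[G_i\ y_i]$. Since $d_{it}=d_{ia}+c_a-c_t$, each minor is a polynomial of degree at most $5$ in $d_{ia}$, with coefficients independent of $i$. Hence there is one matrix $Z$, depending on $x$ and $J$, such that $x^\top\Delta_i(J)x\asymp\|Z\phi_i\|^2$ for all these features. The Cauchy--Schwarz inequality finishes the proof.
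\end{proof}

A policy can check the hypothesis of Lemma~\ref{lem:sig} from two frames, while the conclusion holds far beyond its horizon.

A \emph{block} of level $j\ge0$ is an interval $[k2^j,(k+1)2^j)$. A \emph{window} is an interval of at most $L$ frames that consists of either two frames or three consecutive blocks of one level.

\begin{lemma}[Handover]\label{lem:glue}
Fix $l$ and $x$, and write $Q(J)=x^\top\Delta_l(J)x$.

(a) Let intervals $J_1,\dots,J_m\subseteq I_l$ have union $W$, and let consecutive ones share at least $\tau$ frames, where $2\le\tau\le|W|$. Then
\[
\sqrt{Q(W)}\lesssim(|W|/\tau)^{3/2}\sum_{k}\sqrt{Q(J_k)}.
\]

(b) Every interval $I\subseteq I_l$ with $|I|\ge2$ contains a family $\mathsf{C}(I)$ of windows, depending only on $I$ and covering each frame at most three times, such that $Q(I)\lesssim\sum_{W\in\mathsf{C}(I)}Q(W)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:proofs}.
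\end{proof}

\subsection{Windows and Budgets}
Let $\Lambda\le\log_2(2L)$ be the number of distinct window lengths. Give each window $W$ the weight and quota
\[
w_W=\frac1\Lambda+\frac{|W|}{L},\qquad K_W=\Big\lfloor\frac{\kappa\,w_W}{1008}\Big\rfloor\ge1 .
\]
A frame lies in at most three windows of each length, and the distinct lengths sum to at most $2L$. Therefore $\sum_{W\ni t}w_W\le9$.

Each window is processed in \emph{stages}. If $|W|\le T+1$, its only stage is $W$. Otherwise, let $\tau$ be the largest power of two with $2\tau\le T+1$. Then $\tau\ge\max\{2,T/4\}$ and $\tau$ divides $|W|$. Cut $W$ into pieces of $\tau$ frames, and let the stages $J_1,J_2,\dots$ be the unions of two consecutive pieces. The \emph{pool} $\sP_i$ consists of the features visible from the first frame of $W$ through the last frame of $J_i$. The pools decrease, and $\sP_i$ is known at the first frame of $J_i$. Signatures are computed at the first frame of $W$.

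Each window issues \emph{requests} $(l,J)$ with $J\subseteq W$, and $\sS_t$ consists of the features with a request covering $t$. In both policies, the requests of $W$ that cover a given frame involve at most $2\cdot56K_W$ features, each at most twice. Hence $|\sS_t|\le112\cdot9\kappa/1008=\kappa$. Let $R_W$ be the sum of $\Delta_l(J)$ over the requests of $W$.

For the analysis, fix any schedule $\sS^*$. Call $(l,W)$ a \emph{demand} if $W\in\mathsf{C}(I)$ for a segment $(l,I)$ of $\sS^*$ with $|I|\ge2$. Let $n_W$ be the number of demands with window $W$, and put $\sigma_W=w_W+n_W/\kappa$.

\begin{lemma}[Accounting]\label{lem:account}
We have $1+n_W/K_W\lesssim\sigma_W/w_W$, and
\begin{align}
V(\sS^*)&\lesssim\sum_{\text{demands }(l,W)}\Delta_l(W),\label{eq:demand}\\
\sum_W\sigma_WR_W&\preceq24\,V(\sS).\label{eq:supply}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $K_W\ge\kappa w_W/2016$. Inequality~\eqref{eq:demand} is Lemma~\ref{lem:glue}(b), which also gives $\sum_{W\ni t}n_W\le3\kappa$. Thus $\sum_{W\ni t}\sigma_W\le12$.

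Every request lies inside a segment of $\sS$. Bound its value in~\eqref{eq:delta} by inserting the minimizer $q$ of that segment. Each squared residual is then counted with total weight at most $2\cdot12$, which proves~\eqref{eq:supply}.
\end{proof}

\subsection{Deterministic Peeling}
A \emph{spanner} of a pool is a subset with linearly independent signatures that expresses every signature in the pool with coefficients in $[-2,2]$. It has at most $56$ elements. A basis of maximum volume is a spanner by Cramer's rule, and in fixed dimension a spanner can be found with $\mathcal{O}(N)$ arithmetic operations~\cite{ak}. Running Algorithm~\ref{alg:det} on all windows therefore takes $\mathcal{O}(\kappa N)$ operations per frame. It never forms an information matrix.

\begin{algorithm}[tb]
\small
\caption{Deterministic Peeling (one window $W$)}
\label{alg:det}
\begin{algorithmic}[1]
\FOR{each stage $J_i$, at its first frame}
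\STATE $\sP\gets\sP_i$
\FOR{$K_W$ rounds, or until $\sP=\emptyset$}
\STATE $\sB\gets$ a spanner of $\sP$
\STATE request $(l,J_i)$ for all $l\in\sB$, and set $\sP\gets\sP\setminus\sB$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
Assume~\eqref{eq:standing}. On every $\Gamma$-steady scene, the schedule $\sS$ of Algorithm~\ref{alg:det} satisfies $V(\sS)\succeq V(\sS^*)/\rho$ for every schedule $\sS^*$, where
\[
1\le\rho\lesssim(L/T)^4+\log L .
\]
\end{theorem}

\begin{proof}
Let $g_W=1+(|W|/T)^4$. A window with several stages has at most $|W|/\tau$ of them. For a demand $(l,W)$, Lemma~\ref{lem:glue}(a) and the Cauchy--Schwarz inequality give
\[
\Delta_l(W)\lesssim g_W\sum_i\Delta_l(J_i).
\]
This is trivial for a window with one stage.

The feature $l$ belongs to every pool of $W$. If it is not requested in stage $i$, it remains in $\sP$ through all $K_W$ rounds. Apply Lemma~\ref{lem:sig} to each of the $K_W$ disjoint spanners and average. This bounds $\Delta_l(J_i)$ by $\mathcal{O}(1/K_W)$ times the information requested in that stage. Summing over the stages and the demands of $W$ gives
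\[
\sum_{l:\,(l,W)\text{ demand}}\Delta_l(W)\lesssim g_W\Big(1+\frac{n_W}{K_W}\Big)R_W .
\]
By Lemma~\ref{lem:account}, $V(\sS^*)\lesssim\max_W(g_W/w_W)\,V(\sS)$. Finally, $g_W/w_W\le\Lambda+(|W|/T)^4L/|W|\le\Lambda+(L/T)^4$.
\end{proof}

\subsection{Randomized Relay}
Theorem~\ref{thm:det} pays for about $L/T$ handovers per track, each of cost $(L/T)^3$. We now choose features at random so that handovers are rare, although lifetimes beyond the horizon are unknown.

For a nonempty pool $\sP$, work in the span of its signatures, whose dimension is $n\le56$. For a probability vector $\mu$ on $\sP$, let $A(\mu)=\sum_i\mu_i\phi_i\phi_i^\top$ and $H(\mu)=-\sum_i\mu_i\log\mu_i$. Define
\begin{equation}\label{eq:design}
\Psi(\sP)=\max_\mu\Big\{\log\det A(\mu)+\frac{H(\mu)}{\log N}\Big\}.
\end{equation}
Given the maximizer $\mu$, draw an $n$-element set $\sB\subseteq\sP$ with probability
\begin{equation}\label{eq:volume}
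\Pr(\sB)=\det\Big(\sum_{i\in\sB}\mu_i\phi_i\phi_i^\top\Big)\Big/\det A(\mu).
\end{equation}
These probabilities sum to one by the Cauchy--Binet formula.

Algorithm~\ref{alg:rand} keeps such a basis until one of its members is about to be lost. A \emph{leg} is the union of the stages served by one draw, and we count each leg as a single request for each member of its basis. Consecutive legs share $\tau$ frames, so the new basis is acquired before the old one is released.

\begin{algorithm}[tb]
\small
\caption{Randomized Relay (one window $W$)}
\label{alg:rand}
\begin{algorithmic}[1]
\STATE color the features of $\sP_1$ independently and uniformly with $K_W$ colors
\FOR{each stage $J_i$, at its first frame, and each color $\chi$}
\STATE $\sP\gets$ the features of $\sP_i$ with color $\chi$; skip if $\sP=\emptyset$
\IF{$i=1$ or $\sB_\chi\not\subseteq\sP$}
\STATE solve~\eqref{eq:design} and draw a new $\sB_\chi$ from~\eqref{eq:volume}
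\ENDIF
\STATE track the features of $\sB_\chi$ throughout $J_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We say that a scene has \emph{resolution} $D\ge2$ if its camera centers and landmarks lie on a cubic grid and every observed range is at most $D$ grid steps. Thus $\log D$ measures the word length of the coordinates.

\begin{lemma}[Few handovers]\label{lem:relay}
Let the scene have resolution $D$. Fix a window $W$, its coloring, and a feature $l$ visible throughout $W$. Let $\alpha^{(k)}$ be the coefficient vector of $\phi_l$ in the $k$-th basis drawn for the color of $l$. Then $\E\|\alpha^{(1)}\|^2\le57$ and
\[
\E\sum_k\|\alpha^{(k)}\|^2\lesssim\log N\log D .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

In a long mission, some windows will be unlucky. The next proof avoids a union bound by using the concavity of effective resistance~\cite{shannon}.

\begin{theorem}\label{thm:rand}
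Assume~\eqref{eq:standing}. On every $\Gamma$-steady scene of resolution $D$, the schedule $\sS$ of Algorithm~\ref{alg:rand} satisfies
\begin{equation}\label{eq:main}
\E\big[\Omega(\sS)^{-1}\big]\preceq\big(\Omega_\emptyset+V(\sS^*)/\rho\big)^{-1}
\end{equation}
for every $\Omega_\emptyset\succ0$ and every schedule $\sS^*$, where
\[
1\le\rho\lesssim(L/T)^3\log N\log D+\log L .
\]
\end{theorem}

\begin{proof}
Let $g_W=1+(|W|/T)^3\log N\log D$, and let $R_{W,\chi}$ be the part of $R_W$ due to color $\chi$. Consider a demand $a=(l,W)$ whose feature has color $\chi$. Apply Lemma~\ref{lem:glue}(a) to the legs of this color, then Lemma~\ref{lem:sig} to each leg, and then the Cauchy--Schwarz inequality. We obtain
\[
\Delta_l(W)\preceq Y_aR_{W,\chi},\quad Y_a=C\Big(\frac{|W|}{\tau}\Big)^3\sum_k\|\alpha^{(k)}\|^2 .
\]
For a window with one stage, take $Y_a=C\|\alpha^{(1)}\|^2$ instead. In both cases, Lemma~\ref{lem:relay} gives $\E[Y_a\mid\text{colors}]\lesssim g_W$.

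Let $m_a$ be the number of demands with the same window and color as $a$, including $a$. Then $\E m_a\le1+n_W/K_W$. Put $X_a=24Y_am_a/\sigma_W>0$ and $\Delta_a=\Delta_l(W)$. Lemma~\ref{lem:account} gives
\[
\sum_a\frac{\Delta_a}{X_a}\preceq\sum_W\frac{\sigma_W}{24}R_W\preceq V(\sS),\qquad \E X_a\lesssim\frac{g_W}{w_W}.
\]
For any vector $y$, the minimum-norm formula gives
\[
y^\top\Big(\Omega_\emptyset+\sum_a\frac{\Delta_a}{X_a}\Big)^{-1}y=\min\Big\{\|z_0\|^2+\sum_aX_a\|z_a\|^2\Big\},
\]
where the minimum is subject to $\Omega_\emptyset^{1/2}z_0+\sum_a\Delta_a^{1/2}z_a=y$. The right side is a minimum of affine functions of $(X_a)$, so it is concave. By Jensen's inequality,
\[
\E\big[\Omega(\sS)^{-1}\big]\preceq\Big(\Omega_\emptyset+\sum_a\frac{\Delta_a}{\E X_a}\Big)^{-1}.
\]
Now use~\eqref{eq:demand} and $g_W/w_W\le\Lambda+(L/T)^3\log N\log D$.
\end{proof}

\begin{corollary}\label{cor:mse}
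Under the hypotheses of Theorem~\ref{thm:det} or~\ref{thm:rand}, the corresponding policy has ratio at most $\rho$. For the objective $f(\sS)=\tr\Omega_\emptyset^{-1}-\tr\Omega(\sS)^{-1}$ of~\cite{vafaee}, it achieves $\E f(\sS)\ge\max_{\sS^*}f(\sS^*)/\rho$. Moreover,~\eqref{eq:main} holds with both schedules truncated at any frame $t$, so it also bounds the filtering covariance at every time.
\end{corollary}

\begin{proof}
Both policies satisfy~\eqref{eq:main}, whose right side is at most $\rho\,\Omega(\sS^*)^{-1}$. The claim about $f$ follows from the convexity of $s\mapsto\tr(\Omega_\emptyset+sV(\sS^*))^{-1}$. The demands of a truncated $\sS^*$ involve only windows inside $[0,t]$, whose requests also lie inside $[0,t]$. The same proofs therefore apply after truncation.
\end{proof}

\section{Worst-case Evaluation}
In this section, the robot flies along $c_t=(t,0,0)^\top$. The models are those of~\cite{vafaee}: we take $\nu=1$, $\theta_t=0$, and the IMU~\eqref{eq:imu}. A policy \emph{carries over} if $\sS_t\supseteq\sS_{t-1}\cap\sU_t$ and $|\sS_t|=\min\{\kappa,|\sU_t|\}$ at every frame.

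\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge4$, $L\ge6$, and $T\ge0$, and fix $\Pi_0,\Pi\succ0$.

(a) Every randomized policy with horizon $T$ has ratio at least $cL^3/(T^3+\beta)$ on some $9$-steady scene with $N\le4\kappa+2$ and resolution $3\kappa L$.

(b) Every deterministic policy with horizon $T$ has ratio at least $cL^4/(T^4+\beta)$ on some $9$-steady scene with $N\le6\kappa L$.

(c) There is a $9$-steady scene with $N\le2\kappa$ on which every policy that carries over has ratio at least $c\kappa L^3/\beta$, even if it knows the whole scene.
\end{theorem}

\subsection{Scenes and Error Modes}
Let $h=\lfloor L/2\rfloor$, and let $M$ be a large multiple of $3h$. \emph{Cohort} $k\ge0$ consists of $n$ \emph{pairs} of landmarks
\[
(kh,\zeta_j,0),\quad(kh,0,\zeta_j),\qquad\zeta_j=h(1+j/n),
\]
for $j=1,\dots,n$, with tracks inside $[kh,(k+2)h)$. Tracks are cut off at the end of the mission. All ranges lie in $[h,3h]$, so these scenes are $9$-steady by~\eqref{eq:straight} and have resolution $3hn$.

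For a landmark $(a,\zeta,0)$ and $y=q-\xi_t$, the residual satisfies
\begin{equation}\label{eq:planar}
\|e_{lt}\|^2=y_3^2+\frac{\zeta^2}{r_{lt}^2}\Big(y_1-\frac{a-t}{\zeta}\,y_2\Big)^2 .
\end{equation}
For $(a,0,\zeta)$, exchange $y_2$ and $y_3$.

\begin{lemma}[Clairvoyant error]\label{lem:opt}
Suppose that $4m\le\kappa$ and that, for every $k\le M/h-2$, at least $m\ge1$ pairs of cohort $k$ are visible on $F_k=[kh+1,(k+2)h)$. Then $\mathrm{OPT}\le CM^4/(mh^4)$ for an absolute constant $C$, once $M$ exceeds a threshold depending only on $h,m,\Pi_0,\Pi$.
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

For a real function $g$, let $x_g$ have along-track position $g(t)$, along-track velocity $g(t+1)-g(t)$, and all other entries zero. By~\eqref{eq:planar},
\begin{equation}\label{eq:axial}
x_g^\top\Delta_l(J)x_g=\min_{\psi\text{ affine}}\sum_{t\in J}\frac{\zeta^2}{r_{lt}^2}\big(g(t)-\psi(t)\big)^2,
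\end{equation}
where $\zeta\le r_{lt}$. If $g(0)=g(1)=0$, then also
\begin{equation}\label{eq:imucost}
x_g^\top\Omega_\emptyset x_g\le\beta\sum_t\big(g(t+2)-2g(t+1)+g(t)\big)^2 .
\end{equation}
We combine these with $\tr\Omega^{-1}\ge\|x_g\|^2/(x_g^\top\Omega x_g)$.

\subsection{Proof of Theorem~\ref{thm:lower}}
{\it (a)} Take $n=2\kappa$ and $s_k=(k+1)h$. All of cohort $k$ is visible on $[kh,s_k)$. One pair, chosen uniformly and independently for each $k$, stays visible for $h$ more frames. Lemma~\ref{lem:opt} gives $\mathrm{OPT}\le CM^4/h^4$ for every outcome.

At frame $s_k-T-1$, the policy has no information about which pair survives. It therefore holds neither survivor at that frame with probability at least $1-\kappa/n=1/2$. (At a negative frame it holds nothing.) Let $\sG$ be the set of $k$ with $s_k\le M/3$ for which this happens, so that $\E|\sG|\ge M/(6h)$. Put
\begin{equation}\label{eq:kinks}
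g(t)=\sum_{k\in\sG}\max\{t-s_k,0\}.
\end{equation}
This is a change of scale at each missed handover.

The function $g$ is affine on every segment of the policy, except possibly on segments of the two survivors of a cohort $k\in\sG$ that contain $s_k$. Such a segment starts no earlier than $s_k-T$. Take $\psi$ in~\eqref{eq:axial} to agree with $g$ on its part after $s_k$. The segment then costs at most $\sum_{i=1}^Ti^2\le T^3$. Together with~\eqref{eq:imucost}, this gives $x_g^\top\Omega(\sS)x_g\le|\sG|(2T^3+\beta)$. Since $g\ge|\sG|M/3$ on the last third of the mission,
\begin{equation}\label{eq:drift}
\tr\Omega(\sS)^{-1}\ge\frac{|\sG|\,M^3}{27(2T^3+\beta)} .
\end{equation}
Take expectations over the scene and the policy. Some fixed scene then has the claimed ratio.

{\it (b)} Take $n=3\kappa h$, and start with all tracks of cohort $k$ equal to $[kh,(k+2)h)$. Simulate the policy. When it first selects a feature, at frame $t$, delete the part of that track after frame $t+T$. This changes nothing that the policy has seen, so it behaves identically on the resulting fixed scene.

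The policy selects at most $2\kappa h$ features of each cohort. At least $m=\lfloor\kappa/4\rfloor$ pairs keep their full tracks, so $\mathrm{OPT}=\mathcal{O}(M^4/(\kappa h^4))$. On the other hand, each segment of the policy has at most $T+1$ frames. On such a segment, $g(t)=t(t-1)/2$ is within $T^2$ of an affine function. Hence $x_g^\top\Omega(\sS)x_g\le M(\kappa T^4+\beta)$, while $\|x_g\|^2$ is of order $M^5$. The claim follows.

{\it (c)} Let $m=\lfloor\kappa/4\rfloor$ pairs of cohort $k$ have track $F_k$. Let $\kappa$ further landmarks of the cohort have track $[kh,s_k)$, and discard the rest. At frame $kh$, at least $\kappa$ features are visible, and all their tracks end at frame $s_k-1$. By induction, a policy that carries over fills its budget at frame $kh$, makes no change, and loses every feature at $s_k$.

Thus~\eqref{eq:kinks}, with $\sG$ containing all $k$ with $s_k\le M/3$, is affine on every segment. The bound~\eqref{eq:drift} holds with $|\sG|=M/(3h)$ and without the term $2T^3$. Lemma~\ref{lem:opt} completes the proof. \qed

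\begin{remark}
In part (c), no ranking of the features can help, because the useful ones appear while the budget is full. To benefit from anticipation in the worst case, a selector must reserve slots or release features that are still visible.
\end{remark}

\subsection{Long Horizons and Depth Sensors}
The next result and Theorem~\ref{thm:lower}(b) show that the matrix guarantee of Theorem~\ref{thm:det} is optimal up to a constant factor for each fixed $\Gamma\ge9$.

\begin{proposition}\label{prop:log}
For $L\ge4$ and any $\kappa\ge1$, there is a $9$-steady scene on which a schedule $\sS$ can satisfy $V(\sS)\succeq V(\sS^*)/\rho$ for all $\sS^*$ only if $\rho\gtrsim\log L$.
\end{proposition}

\begin{proof}
Let $n=\lfloor\log_4L\rfloor$ and $M=4^n$. For each class $j=1,\dots,n$, tile the mission with intervals of $4^j$ frames. Make each tile the track of $\kappa$ landmarks $(2M,\zeta,0)$ with $4^{-j}M\le\zeta\le2\cdot4^{-j}M$. All ranges lie in $[M,3M]$, so the scene is $9$-steady.

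Let $\sS^j$ select all of class $j$, and let $x_j=x_g$ for $g(t)=\cos(2\pi t/4^j)$. On a full period, the squared distance of $g$ from the affine functions is at least $4^j/4$. Hence $x_j^\top V(\sS^j)x_j\gtrsim16^{-j}\kappa M$ by~\eqref{eq:axial}. For a segment $(l,J)$ of class $i$, Taylor's theorem gives
\[
x_j^\top\Delta_l(J)x_j\lesssim16^{-i}|J|\min\{1,256^{i-j}\}=16^{-j-|i-j|}|J|.
\]
The segments of $\sS$ have total length at most $\kappa M$. The $n$ ratios $x_j^\top V(\sS)x_j/x_j^\top V(\sS^j)x_j$ therefore sum to $\mathcal{O}(1)$, and one of them is $\mathcal{O}(1/n)$.
\end{proof}

\begin{corollary}\label{cor:depth}
Replace~\eqref{eq:residual} by the isotropic point residual $e_{lt}=q-\xi_t+d_{lt}\times\theta_t$. Then Theorems~\ref{thm:det} and~\ref{thm:rand} hold without steadiness, with exponents $2$ and $1$ in place of $4$ and $3$. Parts (a) and (b) of Theorem~\ref{thm:lower} hold with the bounds $cL/(T+\beta)$ and $cL^2/(T^2+\beta)$.
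\end{corollary}

\begin{proof}
Minimizing over $q$ now subtracts a mean. Hence Lemmas~\ref{lem:sig} and~\ref{lem:relay} hold with $\phi_l=(1,d_{la})$. In the proof of Lemma~\ref{lem:glue}, we have $\|q\|_J^2=|J|\,\|q\|^2$, so the exponent $3/2$ becomes $1/2$. The rest of the upper-bound proofs is unchanged.

In~\eqref{eq:axial} and in the proof of Lemma~\ref{lem:opt}, constants replace affine functions and the weights become $1$. Consecutive fits differ by $\mathcal{O}(h^{-1/2})(\delta_k+\delta_{k+1})$, which gives $\mathrm{OPT}\le CM^2/(mh^2)$. For (a), replace each term of~\eqref{eq:kinks} by the indicator of $t\ge s_k$. The cost is at most $2|\sG|(T+\beta)$, and $\|x_g\|^2\ge M|\sG|^2/3$. For (b), take $g(t)=\max\{t-1,0\}$. The cost is at most $\kappa MT^2+\beta$, and $\|x_g\|^2$ is of order $M^3$.
\end{proof}

\section{Concluding Remarks}
We have determined the worst-case price of a short horizon over a whole mission. For steady scenes and budgets satisfying~\eqref{eq:standing}, it is quartic in $L/T$ for deterministic policies and cubic for randomized ones, up to logarithms. A horizon of one track length suffices for a ratio of $\mathcal{O}(\log L)$, whatever the mission length. Two powers of $L/T$ come from the need to triangulate depth, so anticipation matters more for a monocular camera than for a depth sensor.

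The results have three main limitations. First, the constants in the upper bounds, including the budget in~\eqref{eq:standing}, are far too large for the budgets used in~\cite{vafaee}. The policies establish scaling laws, and we report no experiments. Second, the model is linearized about a known nominal scene, and predictions within the horizon are exact. Third, the lower bounds use long missions and adversarial track losses, so typical scenes may be much easier. Several questions remain:
\begin{itemize}
\item \textit{Logarithmic factors:} close the gap for randomized policies, and decide whether a policy that knows the IMU can avoid the term $\log L$ for the MSE.
\item \textit{Unsteady motion:} treat missions that include hovering, where the horizon may be better measured in parallax than in frames.
\item \textit{Small budgets:} combine overlapping handovers with the fast selectors of~\cite{vafaee}.
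\end{itemize}

\appendix
\subsection{Missing Proofs}\label{sec:proofs}

\subsubsection{Proof of Lemma~\ref{lem:glue}}
The residual is affine in $q$, with linear part $E_tq=r_{lt}^{1-\nu}u_{lt}\times q$. Put $\|q\|_J^2=\sum_{t\in J}\|E_tq\|^2$. For intervals $O\subseteq A\subseteq I_l$ with $|O|\ge2$, Lemma~\ref{lem:tri} with a common $s\in O$ gives
\begin{equation}\label{eq:growth}
\frac{|A|}{|O|}\,\|q\|_O^2\lesssim\|q\|_A^2\lesssim\Big(\frac{|A|}{|O|}\Big)^3\|q\|_O^2 .
\end{equation}

Consider intervals $J_1,\dots,J_m$ whose overlaps $O_k=J_k\cap J_{k+1}$ have at least two frames. Let $A_k=J_1\cup\dots\cup J_k$. Let $q_k$ attain the minimum $Q_k=Q(J_k)$ in~\eqref{eq:delta}. By the triangle inequality,
\[
\|q_{k+1}-q_k\|_{O_k}\le\sqrt{Q_k}+\sqrt{Q_{k+1}} .
\]
For $k<m$, define $z_k(t)=E_t(q_{k+1}-q_k)$ on $A_k$, and $z_k(t)=0$ elsewhere. By~\eqref{eq:growth},
\begin{equation}\label{eq:link}
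\|z_k\|\lesssim(|A_k|/|O_k|)^{3/2}\big(\sqrt{Q_k}+\sqrt{Q_{k+1}}\big).
\end{equation}
If $k(t)$ is the first index with $t\in J_k$, then $e_{lt}(x,q_m)=e_{lt}(x,q_{k(t)})+\sum_{k<m}z_k(t)$. Therefore
\begin{equation}\label{eq:chain}
\sqrt{Q(A_m)}\le\Big(\sum_kQ_k\Big)^{1/2}+\Big\|\sum_{k<m}z_k\Big\| .
\end{equation}
Part (a) follows from~\eqref{eq:link}, \eqref{eq:chain}, and the triangle inequality.

For (b), take $\mathsf{C}(I)=\{I\}$ if $|I|=2$. Otherwise, consider the highest level of which $I$ contains three blocks. Let $I^\circ$ be the union of all blocks of that level in $I$. There are at most six, since seven would contain three blocks of the next level. Put all windows of that level inside $I^\circ$ into $\mathsf{C}(I)$. By (a), $Q(I^\circ)$ is at most a constant times the sum of their values.

The rest of $I$ on each side splits into blocks of distinct lower levels, increasing toward $I^\circ$. Extend each such block toward $I^\circ$ to three times its length. The result is a window, and the added part lies inside the next block. Add these windows to $\mathsf{C}(I)$. Side blocks and the two end blocks of $I^\circ$ are covered at most twice, and the other blocks at most three times.

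Apply~\eqref{eq:chain} to the left windows in increasing order, followed by $J_m=I^\circ$. If $J_k$ has level $j_k$, then $3\cdot2^{j_k}\le|A_k|\le4\cdot2^{j_k}$ and $|O_k|\ge2\cdot2^{j_k}$. Hence $\|z_k\|^2\lesssim Q_k+Q_{k+1}$. For $k<k'<m$, the first inequality in~\eqref{eq:growth} gives
\begin{align*}
|\langle z_k,z_{k'}\rangle|&\le\|z_k\|\,\|q_{k'+1}-q_{k'}\|_{A_k}\\
&\lesssim2^{-(k'-k)/2}\|z_k\|\,\|z_{k'}\| .
\end{align*}
It follows that $\|\sum_kz_k\|^2\lesssim\sum_k\|z_k\|^2$, so $Q(A_m)\lesssim\sum_kQ_k$. Repeating this with the right windows, followed by the interval $A_m$, proves (b). \qed

\subsubsection{Proof of Lemma~\ref{lem:relay}}
{\it One draw.} The maximizer in~\eqref{eq:design} is unique and has positive entries, because entropy is strictly concave and has infinite slope at the boundary. Put $\lambda_i=\phi_i^\top A(\mu)^{-1}\phi_i$. As in the Kiefer--Wolfowitz theorem~\cite{kw}, stationarity makes $\lambda_i-\log\mu_i/\log N$ independent of $i$. Its $\mu$-average is $n+H(\mu)/\log N\le57$. Hence $\lambda_i\le57$ for all $i\in\sP$.

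Write $\mu^{\mathsf{A}}=\prod_{j\in\mathsf{A}}\mu_j$. Let $\det(\mathsf{A},i)$ be the determinant of the signatures of $\mathsf{A}$ together with $\phi_i$. Expanding $\det(A(\mu)+s\phi_i\phi_i^\top)$ by the Cauchy--Binet formula and comparing the coefficients of $s$ gives
\begin{equation}\label{eq:cb}
\sum_{|\mathsf{A}|=n-1}\mu^{\mathsf{A}}\det(\mathsf{A},i)^2=\lambda_i\det A(\mu).
\end{equation}
Thus $\Pr(i\in\sB)=\mu_i\lambda_i\le57\mu_i$. The feature $l$ belongs to every pool of its color. By Cramer's rule,~\eqref{eq:cb}, and $\sum_i\mu_i=1$, its coefficients satisfy
\begin{equation}\label{eq:coef}
\E\|\alpha\|^2\le\sum_{|\sB|=n}\sum_{i\in\sB}\frac{\mu^{\sB}\det(\sB\setminus\{i\},l)^2}{\det A(\mu)}\le\lambda_l\le57 .
\end{equation}

{\it The potential.} Let $\sP'\subseteq\sP$ have the same span, with maximizer $\mu'$. By concavity of $\log\det$ and stationarity at $\mu$,
\begin{equation}\label{eq:drop}
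\Psi(\sP)-\Psi(\sP')\ge\frac{\mathrm{KL}(\mu'\|\mu)}{\log N}\ge\frac{\mu(\sP\setminus\sP')}{\log N}.
\end{equation}
The last step uses $\mathrm{KL}(\mu'\|\mu)\ge-\log\mu(\sP')$.

Changing the unit of length applies one invertible linear map to all signatures. This affects neither the draws nor the coefficients, so take the grid step to be $1$. Then $\mon(d_{ia})$ is an integer vector with entries at most $D^5$ in absolute value. The cross product of $d_{ia}$ and $d_{i,a+1}$ is a nonzero integer vector, so the scalar multiplying $\mon(d_{ia})$ in~\eqref{eq:signature} lies in $[D^{-5},D^2]$. This gives $\Psi\le\mathcal{O}(\log D)$. Independent integer vectors have Gram determinant at least $1$, so the uniform distribution on any basis gives $\Psi\ge-\mathcal{O}(\log D)$.

{\it The number of draws.} Given the coloring, the pools of the color of $l$ form a fixed decreasing sequence. Consider a draw from $\sP$. Let $\sP''$ be the last pool in the sequence with $\mu(\sP\setminus\sP'')\le1/114$. Call the draw \emph{successful} if $\sB\subseteq\sP''$. Given the past, this has probability at least $1-57/114=1/2$.

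After a successful draw, the next draw, if there is one, uses a pool later than $\sP''$. By then the span has shrunk, or~\eqref{eq:drop} shows that $\Psi$ has fallen by at least $1/(114\log N)$. The span shrinks at most $56$ times. While it is constant, $\Psi$ is nonincreasing and has range $\mathcal{O}(\log D)$. There are therefore $\mathcal{O}(\log N\log D)$ successful draws, and the expected number of all draws is at most twice this bound. Applying~\eqref{eq:coef} to each draw, conditionally on the past, proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:opt}}
Select $m$ pairs of cohort $k$ on $F_k$, for each $k\le M/h-2$. This uses at most $4m$ features per frame. Let $\Omega$ be the resulting information matrix, and take any $x$ with $x^\top\Omega x\le1$.

Suppose that one pair contributes $\eta^2$ to $x^\top\Omega x$, and measure distances in $\ell_2(F_k)$. By~\eqref{eq:planar}, the coordinates $\xi_{t,2}$ and $\xi_{t,3}$ are each within $\eta$ of a constant. Since $\zeta/r_{lt}\ge1/3$, the function $\xi_{t,1}-(kh-t)\xi_{t,2}/\zeta$ is within $3\eta$ of an affine function. Since $|kh-t|/\zeta\le2$, the coordinate $\xi_{t,1}$ is within $5\eta$ of an affine function. Let $\psi_k$ be the best affine fit to $\xi$ on $F_k$, with error $\delta_k$. We have shown that $\sum_k\delta_k^2\le27/m$.

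The difference $\psi_{k+1}-\psi_k$ has norm at most $\delta_k+\delta_{k+1}$ on the $h-1\ge2$ frames of $F_k\cap F_{k+1}$. Being affine, it is $\mathcal{O}(Mh^{-3/2})(\delta_k+\delta_{k+1})$ throughout the mission. By~\eqref{eq:imu}, the states on $[0,2h)$ are bounded independently of $M$. Hence $\|\psi_0(t)\|\le C_0M$, where $C_0$ depends only on $h,\Pi_0,\Pi$. Telescoping and the Cauchy--Schwarz inequality give, for large $M$,
\[
\max_t\|\xi_t\|\le C_0M+\mathcal{O}(Mh^{-3/2})\sum_k\delta_k=\mathcal{O}\Big(\frac{M^{3/2}}{h^2\sqrt m}\Big).
\]

Each $\varepsilon_t$ is bounded in terms of $\Pi$ alone. Up to such bounded terms, $b_t=-(\xi_{t+2}-2\xi_{t+1}+\xi_t)$ and $v_t=\xi_{t+1}-\xi_t+b_t/2$. The last two frames follow from the recursions in~\eqref{eq:imu}. For large $M$, all $9M$ coordinates of $x$ therefore obey the same bound, with an absolute constant. Since $(\Omega^{-1})_{ii}$ is the largest square of the $i$-th coordinate over $x^\top\Omega x\le1$, we obtain $\tr\Omega^{-1}\le CM^4/(mh^4)$. \qed

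\end{document}
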